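# Replacing Differential Eligibility Vectors: Advantage Learning from the Last Action at Each State

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential eligibility vectors (DEV) subtract from the current features their average under the policy. We ask what happens if one subtracts instead the features of the action taken *at the previous visit to the same state*. In a finite MDP the expected update does not change, but the noise does. The resulting *replacing DEV* cancels the state-value function along every trajectory, although it uses neither the rewards nor the policy. It also stays bounded without discounting. We prove sharp bounds on its second moment, and show that LSTD with this vector converges to the projected advantage function for every $\gamma\in[0,1]$. For $\gamma=1$, under a mild condition on the features, its worst-case asymptotic variance over realizable problems is exactly the least possible for any regular estimator, model-based ones included. Finally, we obtain exact average-reward policy gradients and exact stationary importance weights from traces whose size does not depend on the mixing time.

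## 1 Introduction

Advantages and policy gradients are estimated from a single trajectory in two main ways. One learns an auxiliary function of the state, such as a value function (Konda and Tsitsiklis 2003; Greensmith, Bartlett, and Baxter 2004) or an expected trace (Morimura et al. 2010; van Hasselt et al. 2021). The other relies on an eligibility vector alone (Baxter and Bartlett 2001; Marbach and Tsitsiklis 2001). In this second spirit, Melo (2011) showed that differential eligibility vectors recover the advantage function with no auxiliary function.

The second approach has two costs. The state values that the features miss cancel only in expectation, so they remain in the variance. Moreover, an undiscounted trace grows without bound. It must be discounted, which biases the average-reward gradient, or reset at a reference state, which ties its size to the return times.

This paper asks whether a differential eligibility vector can avoid both costs. Melo's vector *accumulates*: each visit to a state adds a new term. Ordinary traces also have a *replacing* form (Singh and Sutton 1996), and we study its differential analogue, in which each visit adds the current action and withdraws the previous one. This requires storing one action per state.

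We show that this change removes both costs and gives optimal worst-case variance (Theorems 4 and 5). The analysis uses the fact that the last exits from all states form a random spanning tree with a known law. The same law yields an off-policy TD algorithm with bounded weights that converges to the *on-policy* solution without learning a density ratio.

## 2 Background

Consider an MDP with a finite set $\mathcal X$ of $N$ states, a finite action set $\mathcal A$ and transition probabilities $\mathsf P_a(x,y)$. The reward $R_t$ is drawn from a finite-variance law that depends on $(x_t,a_t,x_{t+1})$. Its mean given $(x_t,a_t)$ is $r(x_t,a_t)$.

The policy satisfies $\pi(x,a)>0$ and induces an irreducible, aperiodic chain. We write $\mu_\pi$ for the stationary law of $(x_t,a_t)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu_\pi)$. The trajectory is stationary. For a function $g$ on $\mathcal X\times\mathcal A$, let $g_t=g(x_t,a_t)$ and

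$$(\pi g)(x)=\sum_a\pi(x,a)g(x,a),\qquad (\mathsf Pg)(x,a)=\mathbb E[g_{t+1}\mid x_t=x,a_t=a].$$

Let $\rho=\mathbb E R_t$. For $\gamma\in[0,1]$, define

$$Q=\sum_{k\ge0}\gamma^k\mathsf P^k(r-\rho),\qquad A=Q-\pi Q,\qquad \delta_t=R_t-\rho+\gamma Q_{t+1}-Q_t .$$

For $\gamma<1$, subtracting $\rho$ only shifts $Q$ by a constant. The $\delta_t$ are martingale differences, and we set $\sigma^2=\max_{x,a}\mathbb E[\delta_t^2\mid x_t=x,a_t=a]$.

### Differential Eligibility Vectors

Given features $\phi:\mathcal X\times\mathcal A\to\mathbb R^M$, let $\psi=\phi-\pi\phi$ and $\Gamma=\langle\psi,\psi^\top\rangle$. We assume that $\Gamma$ is invertible. The target is

$$\theta^*=\Gamma^{-1}\langle\psi,Q\rangle ,$$

for which $\psi^\top\theta^*$ is the projection of $A$ on the span of $\psi$. We decompose

$$Q(x,a)=\phi^\top(x,a)\theta^*+U(x)+\varepsilon(x,a),\qquad \varepsilon=A-\psi^\top\theta^*. \tag{1}$$

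Here $U$ is the part of the state value that the features miss. The MDP is *realizable* if $\varepsilon=0$, which places no restriction on $U$.

With $\lambda\in[0,1]$ and $\beta=\gamma\lambda$, TD-$Q(\lambda)$ is the update

$$\theta_{t+1}=\theta_t+\alpha_t\big(R_t+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t\big)z_t. \tag{2}$$

The step sizes are deterministic, positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Melo (2011) uses the accumulating vector $z_t=\beta z_{t-1}+\psi_t$. He proves convergence for $\gamma<1$ when

$$\Gamma\succ\bar\gamma^2\langle\phi,\phi^\top\rangle,\qquad \bar\gamma=(\gamma-\beta)/(1-\beta). \tag{3}$$

For $\lambda=1$ the limit is $\theta^*$.

## 3 TD-Learning with Replacing DEV

### The Replacing Vector

Let $d_t(y)$ be the last action taken at state $y$ up to and including time $t$. The initial table $d_0$ is arbitrary. The *replacing DEV* is given by $z_0=0$ and

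$$z_t=\beta z_{t-1}+f_t,\qquad f_t=\phi(x_t,a_t)-\phi(x_t,d_{t-1}(x_t)). \tag{4}$$

Put $\Phi_t=\sum_y\phi(y,d_t(y))$ and $\chi_t=\psi(x_t,d_{t-1}(x_t))$. Then

$$f_t=\Phi_t-\Phi_{t-1}=\psi_t-\chi_t .$$

By the first form, $z_t$ equals $\Phi_t$ minus a convex combination of $\Phi_0,\dots,\Phi_{t-1}$. Hence, for every $u\in\mathbb R^M$ and every $\beta\le 1$,

$$|u^\top z_t|\le D(u):=\sum_x\Big(\max_a u^\top\phi(x,a)-\min_a u^\top\phi(x,a)\Big). \tag{5}$$

By *steady state* we mean that the trajectory is indexed by all integers and the table is filled from its past. The steady-state vector is

$$z_t^\circ=\sum_{k\ge0}\beta^kf_{t-k}\quad(\beta<1),\qquad z_t^\circ=\Phi_t-\mathbb E\Phi_t\quad(\beta=1).$$

It has mean zero and satisfies the recursion in (4).

**Example 1.** Take a corridor with states $1,\dots,N$. The action $a=\pm1$ moves from $x$ to $x+a$, and a move into a wall leaves the state unchanged. Let $\pi$ be uniform, $\phi(x,a)=a$ and $\beta=1$. The accumulating vector is a random walk with variance $t$. In steady state, however, the table holds $+1$ to the left of the agent and $-1$ to its right, so

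$$z^\circ_t=2x_t-N-1+a_t .$$

For the policies $\pi_\omega(x,a)\propto e^{\omega a}$, this is exactly $\partial_\omega\log\mu_{\pi_\omega}(x_t,a_t)$ at $\omega=0$. The trace has computed the sensitivity of the stationary law without a model. ◇

### The Table of Last Actions

A table $d$ is also a deterministic policy. Let $\pi(d)=\prod_y\pi(y,d(y))$. Suppose each state $y$ independently draws one successor from $\mathsf P_{d(y)}(y,\cdot)$. Let $Z_d(x)$ be the probability that following successors leads from every state to $x$. This number does not depend on $\pi$. Put $Z_\pi=\sum_{x,d}\pi(d)Z_d(x)$.

**Theorem 1.** *In steady state the following hold.*

*(a) $\mathbb P[x_t=x,\,d_t=d]=\pi(d)Z_d(x)/Z_\pi$. Given $d_t=d$, the state $x_t$ has the stationary law of the deterministic policy $d$.*

*(b) Condition on $x_t$, on the table entries at all other states, and on the whole future $(a_t,R_t,x_{t+1},\dots)$. Then the overwritten action $d_{t-1}(x_t)$ has law $\pi(x_t,\cdot)$. Consequently the $\chi_t$ have mean zero and covariance $\Gamma$, and are uncorrelated across time.*

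*Proof.* We attach actions to the edges in the last-exit proof of the Markov chain tree theorem (Anantharam and Tsoucas 1989). See Appendix A. □

The overwritten action need not look random given the *past*. In Example 1 it is simply $-a_{t-1}$ whenever the agent has just moved. Part (b) says that it looks like a fresh draw when time is reversed.

### Convergence and Size

Let $w(x,a)=\mathbb E[z_t^\circ\mid x_t=x,a_t=a]$.

**Proposition 2.** *For every $\beta\in[0,1]$ and every function $g$,*

$$\langle w,(I-\beta\mathsf P)g\rangle=\langle\psi,g\rangle . \tag{6}$$

*If $\gamma<1$, the rewards are bounded and (3) holds, then (2) with the replacing DEV converges w.p.1 to the same limit as with the accumulating DEV.*

*Proof.* See Appendix A. □

The accumulating vector is driven by martingale differences, so its covariance is $\Gamma/(1-\beta^2)$. The $f_t$ are not martingale differences, and the triangle inequality gives only order $(1-\beta)^{-2}$. Theorem 1(b) gives the exact range.

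**Theorem 3.** *For $\beta<1$,*

$$\frac{2}{1+\beta}\,\Gamma\ \preceq\ \mathbb E\,z_t^\circ z_t^{\circ\top}\ \preceq\ \frac{2}{1-\beta}\,\Gamma ,$$

*and neither constant can be improved. For all $\beta\le1$, also $\mathbb E(u^\top z_t^\circ)^2\le D(u)^2/(1+\beta)^2$.*

*Proof.* The sequence $\psi_t$ is a martingale difference forward in time, and $\chi_t$ is one backward in time. See Appendix A. □

## 4 Applications of Replacing DEV

### Least-Squares TD

Set $\lambda=1$ and allow any $\gamma\in[0,1]$. With $\bar z=n^{-1}\sum_{t=1}^nz_t$, define

$$\hat{\mathbf M}=\sum_{t=1}^n(z_t-\bar z)(\phi_t-\gamma\phi_{t+1})^\top,\qquad \hat{\mathbf b}=\sum_{t=1}^n(z_t-\bar z)R_t,\qquad\hat\theta_n=\hat{\mathbf M}^{-1}\hat{\mathbf b}.$$

We take $\hat\theta_n=0$ if $\hat{\mathbf M}$ is singular. The estimator is computed in one pass from running sums. It has no tuning parameter and does not use $\pi$.

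**Theorem 4.** *Let $\gamma\in[0,1]$.*

*(a) On every trajectory,*

$$\hat{\mathbf b}-\hat{\mathbf M}\theta^*=\sum_{t=1}^n(z_t-\bar z)\delta_t+\sum_{t=1}^nf_t\varepsilon_t+\xi_n,\qquad |u^\top\xi_n|\le6D(u)\|U+\varepsilon\|_\infty .$$

*(b) $\hat\theta_n\to\theta^*$ w.p.1, and $\sqrt n\,\Gamma(\hat\theta_n-\theta^*)$ converges in law to $\mathcal N(0,C)$. Here $C$ is the long-run covariance of $z^\circ_t\delta_t+f_t\varepsilon_t$, in which $U$ does not appear.*

*(c) If the MDP is realizable, then $C=\mathbb E[\delta_t^2z_t^\circ z_t^{\circ\top}]$ and*

$$u^\top Cu\le\sigma^2\min\left\{\frac{2\,u^\top\Gamma u}{1-\gamma},\ \frac{D(u)^2}{(1+\gamma)^2}\right\}, \tag{7}$$

*where the first entry is infinite for $\gamma=1$.*

*Proof.* Summation by parts leaves $U$ in the sum $\sum_tf_tU(x_t)$, which telescopes separately at each state. See Appendix A. □

For the accumulating vector, the corresponding sum $\sum_t\psi_tU(x_t)$ is a martingale of order $\sqrt n$. Potential-based shaping (Ng, Harada, and Russell 1999) can make it arbitrarily large while leaving $\delta_t$ and $A$ unchanged.

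Even a perfect baseline, which makes $U=0$, leaves the accumulating vector with covariance $\sigma^2\Gamma/(1-\gamma^2)$ in a realizable MDP with constant noise variance. By (7), the replacing vector is within a factor $2(1+\gamma)$ of this with no baseline at all. For fixed $\sigma$, it is better by an unbounded factor as $\gamma\to1$.

We next compare with arbitrary methods. An estimator $\tilde\theta_n$ is *regular* at an MDP if $\sqrt n(\tilde\theta_n-\theta^*)$ has a limit law that is unchanged when $\Delta(x_t,a_t)/\sqrt n$ is added to the rewards. This must hold for every fixed function $\Delta$, with $\theta^*$ recomputed. A regular estimator must therefore track the projection under slight misspecification. It may use unlimited memory and know both $\mathsf P$ and $\pi$.

The estimator $\hat\theta_n$ is regular, because it is linear in the rewards and consistent for the reward $\Delta$. By the *variance* of an estimator we mean that of the limit law of $\sqrt n\,u^\top\Gamma(\tilde\theta_n-\theta^*)$.

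**Theorem 5.** *Consider realizable MDPs with $\sigma\le1$.*

*(a) Let $\gamma=1$. Fix $\mathcal X,\mathcal A,\pi,\phi$ and $u\neq0$, and suppose that there are two states at which $u^\top\phi(x,a)$ does not depend on $a$. On every such MDP, $\hat\theta_n$ has variance at most $D(u)^2/4$. For every $v<D(u)^2/4$, there is one on which every regular estimator has variance at least $v$.*

*(b) Let $\gamma\in[0,1]$, $\mathcal A=\{\pm1\}$, $\pi$ be uniform, $\phi(x,a)=a$ and $u=1$. Put $K=\min\{(1-\gamma)^{-1},N^2\}$. On every such MDP with at most $N$ states, $\hat\theta_n$ has variance at most $4K$. There is one on which every regular estimator has variance at least $K/36$.*

*Proof.* The upper bounds follow from (7). The lower bounds use corridors as in Example 1. See Appendix A. □

### Policy Gradients without Discounting or Resets

**Proposition 6.** *For any differentiable family of positive policies $\pi_\omega$, in steady state,*

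$$\nabla_\omega\rho=\operatorname{Cov}\Big(\sum_y\nabla_\omega\log\pi_\omega(y,d_t(y)),\ R_t\Big).$$

*Proof.* We have $\rho=\mathbb E\,r(x_t,d_t(x_t))$. By Theorem 1(a), the score of the law of $(x_t,d_t)$ is the displayed sum minus the constant $\nabla_\omega\log Z_{\pi_\omega}$. A score has mean zero, so this constant is the mean of the sum. □

With $\phi=\nabla_\omega\log\pi_\omega$ and $\gamma=\lambda=1$, it follows that $\hat{\mathbf b}/n$ converges to the exact average-reward gradient. Likewise $\hat\theta_n$ converges to the exact natural gradient (Kakade 2001).

**Example 2.** Let two states swap with probability $\eta$ regardless of the action. Take uniform actions $\pm1$ and $\phi(x,a)=a$. A trace that is reset at one state sums the signs drawn since the last visit there, so its second moment is at least $1/(2\eta)$. The undiscounted replacing vector $z_t^\circ$ has second moment $2$ for every $\eta$. ◇

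### Off-Policy Learning

Melo (2011) suggests combining DEV with off-policy corrections. Taking the feature $\log(\pi'/\pi)$ in $\Phi_t$ and exponentiating gives one such correction. For a target policy $\pi'$ whose chain has a single recurrent class, put $\ell=\pi'/\pi$ and

$$W_t=\prod_y\ell(y,d_t(y)).$$

At each step one factor is replaced. States at which the two policies agree contribute a factor of one.

**Proposition 7.** *In steady state, for every function $g$,*

$$\mathbb E[W_tg_t]=\kappa\,\mathbb E_{\mu_{\pi'}}[g],\qquad\kappa=Z_{\pi'}/Z_\pi>0. \tag{8}$$

*Suppose that $\gamma<1$, the rewards are bounded, and the features are linearly independent in $L^2(\mu_{\pi'})$. Then, from any initial table,*

$$\theta_{t+1}=\theta_t+\alpha_tW_t\big(R_t+\gamma(\pi'\phi)^\top(x_{t+1})\theta_t-\phi_t^\top\theta_t\big)\phi_t$$

*converges w.p.1 to the on-policy TD-$Q(0)$ solution for $\pi'$.*

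*If $\pi'>0$, the ratio of the largest to the smallest weight is at most $\prod_y\max_a\ell(y,a)/\min_a\ell(y,a)$. For some transition probabilities, no positive weights satisfying (8), with any constant $\kappa$, have a smaller ratio.*

*Proof.* See Appendix A. □

## 5 Discussion

Storing one action per state removes the missing state values from the asymptotic variance of DEV, and removes the need to discount or reset the trace. In the settings of Theorem 5, learning a value function or a model improves the worst case by at most a constant factor. In the undiscounted setting of part (a), it does not improve it at all.

Several ingredients are known. The law of the last-exit tree is due to Anantharam and Tsoucas (1989), Broder (1989) and Aldous (1990). Theorem 1 is its translation to actions. Perturbation bounds for stationary laws that do not involve mixing appear in O'Cinneide (1993). Crediting an action with the rewards collected until its state recurs goes back to the learning automata of Wheeler and Narendra (1986), the closest antecedent of Proposition 6. Removing a nuisance function by differencing is standard in regression (Yatchew 1997). It is also known that an estimated policy can give lower variance than the true one (Robins, Mark, and Newey 1992; Hanna, Niekum, and Stone 2021), and Han and Hu (2026) compare baselines with centering of the score. To our knowledge, the vector (4), Theorems 3–5 and the weights $W_t$ are new.

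Earlier off-policy corrections make different compromises. The full product of likelihood ratios (Precup, Sutton, and Dasgupta 2001) is exact but grows with the trajectory. Emphatic weights (Sutton, Mahmood, and White 2016) can have infinite variance and generally lead to another fixed point. Stationary density ratios (Hallak and Mannor 2017; Liu et al. 2018) must be learned. The weights $W_t$ are exact, bounded and given in closed form.

The results have limits. States must be identified and revisited, and the policy is held fixed. The optimality holds in the worst case and not on every instance. For example, if the next state is always uniform, then in the setting of Theorem 5(b) with $\gamma=1$ we have $\mathbb E(z_t^\circ)^2=N$ while $\|w\|^2=1$. Similarly, $W_t$ can vary exponentially in the number of states where the policies differ, even when the true density ratio does not. Aggregated states, changing policies and empirical performance remain to be studied.

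## A Proofs

### Law of the Table (Theorem 1)

An *arrow* at $y$ is a pair $(a,y')$. It points to $y'$ and has weight $p_y(a,y')=\pi(y,a)\mathsf P_a(y,y')$. A *configuration* $e$ assigns one arrow to each state. Call $x$ a *root* of $e$ if the arrows lead from every state to $x$. This property does not depend on $e(x)$. If $e$ has a root, then it has a unique cycle, and its roots are the states on that cycle.

Let $e_t(y)$ be the arrow used at the last visit to $y$ strictly before time $t$. Then $(x_t,e_t)$ is a Markov chain: it redraws the arrow at the current state and follows it. Define

$$\nu(x,e)=\mathbf 1\{x\text{ is a root of }e\}\prod_yp_y(e(y)).$$

We check that $\nu$ is invariant. A predecessor $(x,e)$ of $(x',e')$ agrees with $e'$ away from $x$, and $e'(x)$ points to $x'$. Summing over the overwritten arrow $e(x)$, the mass entering $(x',e')$ is

$$\prod_yp_y(e'(y))\cdot\#\{\text{roots }x\text{ of }e'\text{ whose arrow points to }x'\}.$$

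The count is one if $x'$ is a root of $e'$, and zero otherwise. So $\nu$ is invariant, and its total mass is $Z_\pi$.

This calculation is valid for any policy, including a deterministic one. The mass is positive exactly when some state is reachable from all others, that is, when there is a single recurrent class. In that case the $x$-marginal of $\nu/Z_\pi$ is the unique stationary law. Therefore

$$\mu_\pi(x,a)=\frac1{Z_\pi}\sum_{d:\,d(x)=a}\pi(d)Z_d(x)\qquad\text{whenever }Z_\pi>0. \tag{9}$$

Now draw a configuration from $\nu(\cdot\mid x_{-T})$ at time $-T$, and update it along the stationary trajectory. Together with the state, it has law $\nu/Z_\pi$ at all later times. It equals $e_t$ once every state has been visited. Letting $T\to\infty$ shows that $(x_t,e_t)$ has law $\nu/Z_\pi$.

For (a), sum out the successors and the old arrow at $x_t$, and multiply by $\pi(x_t,a_t)$. This gives the stated formula. The conditional law of $x_t$ is then proportional to $Z_d(\cdot)$. By (9) applied to $d$, this is the stationary law of $d$.

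For (b), the product form of $\nu$ shows that $e_t(x_t)$ has law $p_{x_t}$ given $x_t$ and the other arrows. Given $x_t$, the future is independent of $e_t$, so we may condition on it too. For $s>t$, the variable $\chi_s$ is a function of these conditioning variables. Hence $\mathbb E[\chi_t\chi_s^\top]=0$. □

### Convergence (Proposition 2)

By the Markov property, stationarity and Theorem 1(b),

$$\langle w,(I-\beta\mathsf P)g\rangle=\mathbb E[z_t^\circ(g_t-\beta g_{t+1})]=\mathbb E[(z^\circ_t-\beta z^\circ_{t-1})g_t]=\mathbb E[(\psi_t-\chi_t)g_t]=\langle\psi,g\rangle .$$

For $\gamma<1$, the mean update in (2) is thus

$$\big\langle\psi,(I-\beta\mathsf P)^{-1}(r+\gamma\mathsf P\phi^\top\theta-\phi^\top\theta)\big\rangle,$$

as it is for the accumulating vector. Its linear part is $-\Gamma+\langle\psi,\mathsf T\phi^\top\rangle$, where $\mathsf T=(\gamma-\beta)\mathsf P(I-\beta\mathsf P)^{-1}$ has norm at most $\bar\gamma$. By (3) and the Cauchy–Schwarz inequality, this matrix is negative definite.

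We use the following result (Bertsekas and Tsitsiklis 1996, Proposition 4.8). Let $Y_t$ be a Markov process with an invariant law. Let $G(Y_t)$ and $h(Y_t)$ be bounded, with expectations that converge geometrically, uniformly in $Y_0$, to their stationary means $G$ and $h$. If $G$ is negative definite, then with our step sizes the iteration $\theta_{t+1}=\theta_t+\alpha_t(G(Y_t)\theta_t+h(Y_t))$ converges w.p.1 to $-G^{-1}h$.

Let $Y_t$ consist of the current transition, the table and the bounded trace. Two trajectories can be coupled to merge, and then to visit every state, within a time that has geometric tails. After that time their tables agree, and their traces approach each other at rate $\beta$. The hypotheses therefore hold. □

### Size of the Trace (Theorem 3)

Fix $u$ and $\beta<1$, and let $q=u^\top\Gamma u$. Write $u^\top z^\circ_t=F_t-B_t$, where

$$F_t=\sum_{k\ge0}\beta^ku^\top\psi_{t-k},\qquad B_t=\sum_{k\ge0}\beta^ku^\top\chi_{t-k}.$$

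The $\psi_t$ are uncorrelated, and so are the $\chi_t$ by Theorem 1(b). Thus $\mathbb EF_t^2=\mathbb EB_t^2=q/(1-\beta^2)$.

Since $B_t$ is determined before $a_t$ is drawn, it is uncorrelated with $\psi_t$. Hence

$$|\mathbb EF_tB_t|=\beta\,|\mathbb EF_{t-1}B_t|\le\frac{\beta q}{1-\beta^2}.$$

Expanding $\mathbb E(F_t-B_t)^2$ gives both bounds.

For sharpness, take Example 1 with discount $\beta$. If $N=1$, then $f_t=a_t-a_{t-1}$, and the second moment is $1+(1-\beta)^2/(1-\beta^2)=2/(1+\beta)$. For large $N$, we have $f_t=a_t+a_{t-1}$ unless $x_t=x_{t-1}$, which has probability $1/N$. So $z_t^\circ$ is within $2N^{-1/2}/(1-\beta)$ in $L^2$ of $\sum_k\beta^k(a_{t-k}+a_{t-k-1})$. The latter has second moment $1+(1+\beta)^2/(1-\beta^2)=2/(1-\beta)$.

Finally, $u^\top\Phi_t$ lies in an interval of length $D(u)$, so its variance is at most $D(u)^2/4$. This settles $\beta=1$. For $\beta<1$, $z^\circ$ is obtained from $\Phi$ by a linear filter with gain $|1-\zeta|/|1-\beta\zeta|$ on the unit circle. This gain is at most $2/(1+\beta)$, because

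$$|1-\beta\zeta|^2=(1-\beta)^2+\beta|1-\zeta|^2\ge\tfrac14(1+\beta)^2|1-\zeta|^2 .\qquad\square$$

### Error of LSTD (Theorem 4)

For any function $g$, summation by parts in (4) gives

$$\sum_{t=1}^nz_t(g_t-\gamma g_{t+1})=\sum_{t=1}^nf_tg_t-\gamma z_ng_{n+1}.$$

Taking $g=1$ gives $(1-\gamma)n\bar z=\Phi_n-\Phi_0-\gamma z_n$. Combining the two identities,

$$\sum_{t=1}^n(z_t-\bar z)(g_t-\gamma g_{t+1})=\sum_{t=1}^nf_t\,(g-\pi g)_t+\xi_n(g), \tag{10}$$

where

$$\xi_n(g)=\sum_{t=1}^nf_t\,(\pi g)(x_t)-\gamma z_ng_{n+1}-\gamma\bar z(g_1-g_{n+1})-\frac{\Phi_n-\Phi_0-\gamma z_n}{n}\sum_{t=1}^ng_t .$$

The first sum telescopes at each state:

$$\sum_{t=1}^nf_t\,(\pi g)(x_t)=\sum_y(\pi g)(y)\,\big[\phi(y,d_n(y))-\phi(y,d_0(y))\big].$$

By (5), in direction $u$ the four terms of $\xi_n(g)$ are at most $1$, $1$, $2$ and $2$ times $D(u)\|g\|_\infty$.

*Part (a).* Take $g=U+\varepsilon$, so that $g-\pi g=\varepsilon$. By (1),

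$$R_t-(\phi_t-\gamma\phi_{t+1})^\top\theta^*=\rho+\delta_t+g_t-\gamma g_{t+1}.$$

Multiply by $z_t-\bar z$ and sum. The constant $\rho$ drops out, and (10) gives the claim.

*Part (b).* Once every state has been visited, $f_t$ agrees with its steady-state version. From then on, $z_t-z_t^\circ$ decays geometrically if $\gamma<1$ and is constant if $\gamma=1$. Constants cancel in $z_t-\bar z$. So replacing $z$ and $f$ by their steady-state versions changes the sums in (a) by an almost surely bounded amount.

Applying (10) to each coordinate of $\phi$, and then the ergodic theorem, gives

$$\hat{\mathbf M}/n\to\mathbb E[(\psi_t-\chi_t)\psi_t^\top]=\Gamma .$$

Also $\mathbb E[f_t\varepsilon_t]=\langle\psi,\varepsilon\rangle=0$ and $\mathbb E[z_t^\circ\delta_t]=0$. Hence $\hat{\mathbf b}-\hat{\mathbf M}\theta^*=o(n)$ w.p.1, which proves consistency.

The time average of $z^\circ_t$ tends to zero, so its product with $\sum_t\delta_t$ is $o(\sqrt n)$ in probability. It remains to treat $\sum_t(z_t^\circ\delta_t+f_t\varepsilon_t)$. The first summand is a martingale difference. The second is a mean-zero function of the finite ergodic chain $(x_t,e_t,a_t)$. By Poisson's equation, its partial sums are a martingale plus a bounded term. The central limit theorem for martingales with stationary, ergodic, square-integrable increments now gives (b).

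*Part (c).* If $\varepsilon=0$, only the martingale $\sum_tz^\circ_t\delta_t$ remains, so $C=\mathbb E[\delta_t^2z^\circ_tz_t^{\circ\top}]$. Conditioning on the history up to $a_t$ gives $C\preceq\sigma^2\,\mathbb Ez^\circ_tz_t^{\circ\top}$. Theorem 3 then gives (7). □

### Lower Bounds (Theorem 5)

Fix the transition probabilities, and let the rewards be independent $\mathcal N(0,1)$ variables. Then $Q=0$, so the MDP is realizable with $\sigma=1$.

For any mean reward $r$, equation (6) with $g=Q$ gives $\Gamma\theta^*=\langle w,r-\rho\rangle=\langle w,r\rangle$. Put $J=\|u^\top w\|^2$, and consider the family of mean rewards $r=s\,u^\top w$ with $s\in\mathbb R$. In this family $u^\top\Gamma\theta^*=sJ$. The log-likelihood ratio of $s=h/\sqrt n$ against $s=0$ is

$$\frac h{\sqrt n}\sum_{t=1}^n(u^\top w_t)R_t-\frac{h^2}{2n}\sum_{t=1}^n(u^\top w_t)^2 .$$

The family is therefore locally asymptotically normal with information $J$.

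In such a family, the convolution theorem (Hájek 1970) states that the limit law of a regular estimator of $s$ is $\mathcal N(0,1/J)$ convolved with another law. A regular estimator of $sJ$ thus has variance at least $J$. It remains to make $J$ large.

*Part (a).* Number the states so that the two given ones are $1$ and $N$. At each state choose distinct actions $a^+(x)$ and $a^-(x)$ that maximize and minimize $u^\top\phi(x,\cdot)$. Let $a^+$ move right and $a^-$ move left. All other actions, and moves into a wall, leave the state unchanged.

Moves out of states $1$ and $N$ succeed only with probabilities $\eta_1$ and $\eta_N$. By detailed balance, the masses of these two states relative to the interior are proportional to $1/\eta_1$ and $1/\eta_N$. We can therefore make both masses as close to $1/2$ as we like.

In steady state, the table holds $a^+$ to the left of $x_t$ and $a^-$ to its right. So $z_t^\circ$ is a function of $(x_t,a_t)$, and $J=\operatorname{Var}(u^\top\Phi_t)$. The variable $u^\top\Phi_t$ takes its least possible value when $x_t=1$ and its greatest when $x_t=N$. These values differ by $D(u)$, so $J$ approaches $D(u)^2/4$.

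*Part (b).* Use the corridor of Example 1 with $L=\lfloor\sqrt K\rfloor$ states. Since $L^2\ge K/4$, it suffices to show that $\|w\|\ge L/3$. For $L=1$, equation (6) with $g=\psi$ gives $\|w\|\ge1$.

For $L\ge2$, let $c(x)=-\cos(\pi(x-\tfrac12)/L)$, where $\pi$ now denotes the number. Let $g(x,a)=c(x')$, with $x'$ the successor of $(x,a)$. The stationary law is uniform, and

$$\mathsf Pg=\cos(\pi/L)\,g,\qquad\|g\|^2=\tfrac12,\qquad\langle\psi,g\rangle=\frac{c(L)-c(1)}L\ge\frac{\sqrt2}L .$$

Since $1-\gamma\le L^{-2}$, we have $1-\gamma\cos(\pi/L)\le(1+\pi^2/2)L^{-2}\le6L^{-2}$. By (6) and the Cauchy–Schwarz inequality,

$$\|w\|\ge\frac{\langle\psi,g\rangle}{\|(I-\gamma\mathsf P)g\|}\ge\frac L3 .\qquad\square$$

### Off-Policy Weights (Proposition 7)

On the event $d_t=d$ we have $W_t=\pi'(d)/\pi(d)$. By Theorem 1(a),

$$\mathbb E[W_tg_t]=\frac1{Z_\pi}\sum_{x,d}\pi'(d)Z_d(x)\,g(x,d(x)).$$

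Applying (9) to $\pi'$ gives (8).

The mean update is therefore $\kappa$ times that of on-policy TD-$Q(0)$ under $\pi'$. Its linear part is negative definite, because $\gamma<1$ and the transition operator of $\pi'$ is nonexpansive in $L^2(\mu_{\pi'})$. The weights are bounded, so convergence follows as in Proposition 2.

The bound on the ratio is immediate from the definition of $W_t$. For its optimality, build the corridor of Theorem 5(a) with any ordering of the states, letting $a^+(x)$ and $a^-(x)$ maximize and minimize $\ell(x,\cdot)$. There $W_t$ is a function of $(x_t,a_t)$, so (8) makes it proportional to $\mu_{\pi'}/\mu_\pi$. It equals $\prod_y\max_a\ell(y,a)$ at $(N,a^+(N))$ and $\prod_y\min_a\ell(y,a)$ at $(1,a^-(1))$.

Any other weights satisfying (8) have conditional mean, given $(x_t,a_t)$, proportional to this same function. The ratio of their supremum to their infimum is therefore at least as large. □
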